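# Finite-Sample Limits of Intermediate States for Correlated Free Energy Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Free energy differences are often estimated by evaluating the same sample points of an intermediate state against both of its neighbors. The correlated variational intermediate (cVI) of Reinhardt and Grubmüller minimizes the leading term of the mean squared error (MSE), $4(1-K)^2/n$, for $n$ independent sample points and end states with overlap $K$. We determine how much of this accuracy is attainable at finite $n$ with the Zwanzig estimator and one intermediate that, like cVI, may use the exact ratio of the partition functions. For end states with a bounded energy difference, the worst-case MSE of cVI does not improve with the overlap at all. Among all intermediates given by a homogeneous function of the two end state densities, the smallest worst-case MSE is of order $\min\{(1-K)^2,\,(1-K)^{2n/(n+1)}/n\}$ for all $n\ge2$ and all $K$, with constants that depend only on the energy bound. We also obtain the exact leading constant when the second term is much smaller than the first, and the next order at fixed $K$. For given end states whose energy difference has a finite fourth moment, a regularization introduced for numerical stability turns out to be optimal. With its parameter set to $\kappa\approx2-12(1-K)^2/n$, it minimizes the MSE up to $O(n^{-2})$ among all intermediates bounded below by a fixed multiple of cVI.

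## I. Introduction

The accuracy of a free energy calculation depends on the estimator and on the states that are sampled. For the Zwanzig formula [1], Reinhardt and Grubmüller derived the variational intermediates (VI), which assume separate sample sets for the two neighbors of each state [2]. They then derived cVI, which accounts for the use of one set in both directions [3].

For a single intermediate between end states with normalized densities $p_1$ and $p_3$, both belong to the family

$$p_2\propto\sqrt{p_1^2+p_3^2-\kappa\,p_1p_3}. \tag{1}$$

VI corresponds to $\kappa=0$. The choice $\kappa=2$ gives cVI, $p_2\propto|p_3-p_1|$, which vanishes where the densities cross. In Ref. [3], the value $\kappa=1.95$ serves to stabilize the iteration for longer sequences.

The same density is known in statistics as the asymptotically optimal choice for ratio importance sampling [4,5]. Chak et al. showed that it misses its nominal asymptotic variance if it vanishes on a set of positive weight, and that a vanishing regularization recovers this variance as an infimum [6]. Protecting a sampling density against small values is also the idea of defensive importance sampling [7,8]. Finite-sample error bounds exist for prescribed sampling states [9,10], and the small-sample behavior of VI has been examined in Ref. [11]. To our knowledge, however, the finite-sample MSE of the correlated setup has not been minimized beyond its leading term, and no lower bound shows when that term can be reached.

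Here we address both questions, for independent sample points and the Zwanzig estimator. Result 1 identifies a member of Eq. (1) that is optimal up to $O(n^{-2})$ among intermediates bounded below by a multiple of cVI. Result 2 shows that, under a two-sided bound on the sampled densities, longer sequences do not improve on it to this order. Result 3 gives the smallest worst-case MSE of a single intermediate, for bounded energy differences, at every sample size $n\ge2$ and every overlap.

## II. Theory

We set $k_BT=1$ and assume $p_1,p_3>0$. From $n$ independent points $\mathbf x_i$ drawn from $p_2$, the estimate is

$$\Delta G^{(n)}=-\ln\frac{\sum_i e^{-[H_3(\mathbf x_i)-H_2(\mathbf x_i)]}}{\sum_i e^{-[H_1(\mathbf x_i)-H_2(\mathbf x_i)]}} .$$

Define

$$\bar p=\frac{p_1+p_3}{2},\qquad t=\frac{p_3-p_1}{p_3+p_1},\qquad w=\frac{\bar p}{p_2},\qquad A=tw,$$

with $w=\infty$ where $p_2=0$. Then $t=\tanh(y/2)$, where $y=\Delta G-(H_3-H_1)$.

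We write $\langle\cdot\rangle$ for averages over $\bar p$, $\mathbb E$ for expectations over the sample points, and $\bar A,\bar w$ for sample means. With the overlap $K=\int\min(p_1,p_3)$, which we assume to be less than one,

$$\langle t\rangle=0,\qquad \langle|t|\rangle=D:=1-K,\qquad \langle1/w\rangle=1,\qquad \mathbb Ew\le1 .$$

The error is exactly

$$\Delta G-\Delta G^{(n)}=2\,\mathrm{artanh}\,\hat t,\qquad \hat t=\frac{\bar A}{\bar w}=\frac{\sum_iw_it_i}{\sum_iw_i}. \tag{2}$$

In particular, $\mathrm{MSE}\ge4\,\mathbb E\hat t^{\,2}$. The family (1), with $-2<\kappa\le2$, becomes

$$p_2=\frac{\bar p\,\phi_\epsilon}{L(\epsilon)},\qquad \phi_\epsilon=\sqrt{t^2+\epsilon^2},\qquad L(\epsilon)=\langle\phi_\epsilon\rangle\le D+\epsilon,\qquad \kappa=2\,\frac{1-\epsilon^2}{1+\epsilon^2}. \tag{3}$$

Some restriction on $p_2$ is needed. An intermediate confined to the region $t\approx0$ simply returns the value of $\Delta G$ that was used to build it (compare Proposition 4 of Ref. [6]).

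In this section we therefore call $p_2$ *admissible* if $p_2\ge\eta|p_3-p_1|$, for a fixed $0<\eta\le1/6$. This includes VI, cVI and every member of Eq. (3) with $\epsilon\le2$. For admissible $p_2$,

$$\mathbb EA=0,\qquad |A|\le M:=\frac1{2\eta},\qquad \sigma^2:=\mathbb EA^2\ge(\mathbb E|A|)^2=D^2 .$$

Sections III and IV replace this restriction by a worst case over end states. Throughout, $C$ and $c$ denote positive constants that may change from line to line.

### A. An inequality for every intermediate

Let $\varphi(\lambda)=\mathbb Ee^{-\lambda w}$ and $S=\sum_iw_i$. We use the identity $S^{-2}=\int_0^\infty\lambda e^{-\lambda S}d\lambda$, a standard device for self-normalized sums [12]. For $i\ne j$ it gives

$$\mathbb E\frac{A_iA_j}{S^2}=\int_0^\infty\lambda\,\big(\mathbb E[Ae^{-\lambda w}]\big)^2\varphi(\lambda)^{n-2}\,d\lambda\ \ge0 .$$

The integrals may be exchanged because $|A_iA_j|\le S^2$. Dropping these terms, we obtain for every $p_2$ and every $n$

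$$\mathbb E\hat t^{\,2}\ \ge\ \mathbb E\frac{\sum_iw_i^2t_i^2}{S^2}=n\int_0^\infty\lambda\,\mathbb E[A^2e^{-\lambda w}]\,\varphi(\lambda)^{n-1}d\lambda . \tag{4}$$

### B. Lower bound for admissible intermediates

Fix $0<R\le4n$ and let $\chi_R=\langle\min(w,R)\rangle$. We have $1-\varphi=\langle(1-e^{-\lambda w})/w\rangle$, and the averaged function decreases in $w$. Replacing $w$ by $\min(w,R)$ and using $1-e^{-u}\le u-u^2/2+u^3/6$ gives

$$\varphi(\lambda)\ge1-\lambda+\tfrac12\lambda^2\chi_R-\tfrac16\lambda^3R\chi_R .$$

Jensen's inequality gives $\varphi\ge e^{-\lambda}$. With $\lambda=s/n$, convexity of the $n$th power then yields

$$\varphi^{n-1}\ge\varphi^n\ge e^{-s}\big[1+n(\varphi-e^{-\lambda})\big]\ge e^{-s}\Big[1+\frac{s^2(\chi_R-1)}{2n}-\frac{s^3R\chi_R}{6n^2}\Big].$$

Again by Jensen's inequality, $\mathbb E[A^2e^{-\lambda w}]\ge\sigma^2e^{-\lambda m}$, where $m=\mathbb E[A^2w]/\sigma^2$. Inserting both bounds into Eq. (4), with $\gamma=1+m/n$, we find

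$$n\,\mathbb E\hat t^{\,2}\ge\sigma^2\Big[\gamma^{-2}+\frac{3(\chi_R-1)}{n}\gamma^{-4}-\frac{4R\chi_R}{n^2}\gamma^{-5}\Big].$$

Now $1-km/n\le\gamma^{-k}\le1$, and both $\sigma^2$ and $\sigma^2m$ are at most $M^2$. Hence

$$n\,\mathbb E\hat t^{\,2}\ge\sigma^2\Big[1+\frac{3\chi_R}{n}-\frac{4R\chi_R}{n^2}\Big]-\frac Cn, \tag{5}$$

where $C$ depends only on $\eta$.

The term $3\chi_R/n$ arises from fluctuations of the denominator in Eq. (2). It is familiar from expansions of ratio estimators [13]. The truncated form (5) remains valid when $w$ has infinite variance, as it typically does for cVI.

To minimize the bound, set

$$\epsilon_n=D\sqrt{3/n},\qquad \phi=\phi_{\epsilon_n},\qquad L_n=L(\epsilon_n),\qquad R=2L_n/\epsilon_n\le4\sqrt n .$$

Then $R\chi_R/n^2\le16/n$. At every point,

$$\phi^2\min(w,R)\ge2L_n\phi-L_n^2/w .$$

For $w\le R$ this is the inequality between arithmetic and geometric means. For $w>R$ it follows from $\phi R\ge2L_n$. Since $\sigma^2\ge D^2$,

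$$\sigma^2\Big(1+\frac{3\chi_R}n\Big)\ge\sigma^2+\epsilon_n^2\chi_R\ge\langle\phi^2\min(w,R)\rangle\ge L_n^2 .$$

Therefore every admissible intermediate satisfies

$$\mathbb E\hat t^{\,2}\ge\frac{L_n^2}{n}-\frac{C}{n^2}, \tag{6}$$

with $C$ depending only on $\eta$.

### C. The optimal intermediate

Suppose that $p_2>0$, $|A|\le M$ and $w\le3\sqrt n$, and let $G$ be the event $\bar w\ge1/2$. Appendix A shows that, with an absolute constant $C$,

$$\mathbb E[\hat t^{\,2};G]\le\frac{\sigma^2}{n}\Big(1+\frac{3\langle w\rangle}{n}\Big)+\frac{CM^2}{n^2},\qquad \mathbb E[\hat t^{\,4};G]\le\frac{CM^4}{n^2},\qquad \mathbb P(G^c)\le e^{-\sqrt n/24}. \tag{7}$$

These bounds apply to Eq. (3) whenever $\epsilon\ge\epsilon_n$. Indeed, $w=L(\epsilon)/\phi_\epsilon$, so that

$$|A|\le L(\epsilon),\qquad w\le\frac{L(\epsilon)}{\epsilon}\le1+\sqrt{n/3},\qquad \sigma^2\le L(\epsilon)D . \tag{8}$$

For $\epsilon=\epsilon_n$ we have $\sigma^2+\epsilon_n^2\langle w\rangle=L_n^2$. Moreover, $\sigma^2-D^2\le D\epsilon_n$ and $\langle w\rangle\le L_n/\epsilon_n$. Thus

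$$\sigma^2\Big(1+\frac{3\langle w\rangle}n\Big)=L_n^2+\frac{3(\sigma^2-D^2)\langle w\rangle}{n}\le L_n^2+\frac{3DL_n}{n}.$$

It remains to pass from $\hat t$ to the error (2). On $G\cap\{|\bar A|\le1/4\}$ we have $|\hat t|\le1/2$, and therefore $\mathrm{artanh}^2\hat t\le\hat t^{\,2}+C\hat t^{\,4}$.

The complementary event has probability at most $Ce^{-c\sqrt n}$, by Eq. (7) and Hoeffding's inequality. There the error is at most $\max_i|y_i|$, because $\hat t$ is a weighted mean of the $t_i$. Since $\mathbb Ey^4\le3\langle y^4\rangle/D$, the Cauchy–Schwarz inequality bounds this contribution by $C(n\langle y^4\rangle/D)^{1/2}e^{-c\sqrt n}$. Together with Eq. (6), this proves the first result.

**Result 1.** *Let $\langle y^4\rangle<\infty$. Then*

$$\inf_{p_2\ \mathrm{admissible}}\mathrm{MSE}=\frac4n\Big\langle\sqrt{t^2+3D^2/n}\Big\rangle^2+O(n^{-2}). \tag{9}$$

*Up to this remainder, the infimum is attained by Eq. (1) with*

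$$\kappa_n=2\,\frac{n-3(1-K)^2}{n+3(1-K)^2}. \tag{10}$$

*The remainder depends only on $\eta$, $D$ and an upper bound on $\langle y^4\rangle$.*

As an example, suppose that the densities cross regularly, in the sense that $\langle\mathbf 1_{|t|\le s}\rangle/s\to f\in(0,\infty)$ as $s\to0$. Integration by parts gives $L(\epsilon)-D\sim\frac12f\epsilon^2\ln(1/\epsilon)$. The optimal MSE is therefore

$$\frac{4D^2}{n}\Big[1+\big(\tfrac32+o(1)\big)fD\,\frac{\ln n}{n}\Big].$$

For cVI, $\sigma^2=D^2$ and $\chi_R\sim fD\ln R$. Equation (5) with $R=n/\ln n$ shows that its coefficient is at least $3$ instead of $3/2$.

### D. Longer sequences

Now consider the full scheme of Ref. [3], with $N=2J+1$ states. Each of the $J$ even states provides $n\ge2$ points, and the virtual odd states have arbitrary positive densities. Here $\bar p$, $t$ and $D$ refer to the end states $1$ and $N$. We assume that, for every even $s$,

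$$\eta\,|p_{s+1}-p_{s-1}|\le p_s\le\eta^{-1}(p_{s+1}+p_{s-1}). \tag{11}$$

An index $s$ marks the quantities of the triple $(s-1,s,s+1)$, and $L_s$ is its value of $L_n$.

The total error is a sum of independent terms of the form (2). Because $\mathrm{artanh}$ does not decrease distances, $\mathrm{MSE}\ge4\sum_s\mathrm{Var}\,\hat t_s$.

The biases are negligible. For one triple, let $S'=S-w_1$. Equation (11) gives $S'\ge(n-1)\eta/2$, and since $\mathbb EA_1=0$,

$$|\mathbb E\hat t_s|=n\,\Big|\mathbb E\Big[A_1\Big(\frac1{w_1+S'}-\frac1{S'}\Big)\Big]\Big|\le\frac{4nM}{\eta^2(n-1)^2}.$$

Equation (6) and the Cauchy–Schwarz inequality thus give

$$\mathrm{MSE}\ge\frac4{Jn}\Big(\sum_sL_s\Big)^2-\frac{CJ}{n^2}.$$

Let $\ell=\frac12\sum_s|p_{s+1}-p_{s-1}|$. The triangle inequality yields $\ell\ge\bar p|t|$, $\sum_sD_s\ge D$, and $p_j\ge\bar p-\ell$ for all odd $j$. By Minkowski's inequality,

$$\sum_sL_s\ge\int\sqrt{\ell^2+\epsilon_n^2(\bar p-\ell)_+^2}\ \ge\int\Big(\sqrt{\ell^2+\epsilon_n^2\bar p^2}-\epsilon_n^2\bar p\Big)\ \ge L_n-\epsilon_n^2 .$$

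**Result 2.** *Every sequence that obeys Eq. (11) has*

$$\mathrm{MSE}\ge\frac{4L_n^2}{Jn}-\frac{CJ}{n^2},$$

*where $C$ depends only on $\eta$.*

Note that $L_n\ge L_{Jn}$. For fixed $J$ and $\langle y^4\rangle<\infty$, no such sequence therefore improves by more than $O(n^{-2})$ on the single intermediate (10) with all $Jn$ points.

## III. Test Systems

We return to $N=3$ and ask what can be guaranteed from the overlap alone. Fix $0<D\le b<1$. Let $\mathcal S$ be the set of all pairs of end states with overlap $1-D$ and $|t|\le b$, that is, $|H_3-H_1-\Delta G|\le2\,\mathrm{artanh}\,b$.

A *rule* is a bounded measurable function $\phi\ge0$ on $[-b,b]$, with $\langle\phi(t)\rangle>0$ for all members of $\mathcal S$. It defines the intermediate $p_2\propto\bar p\,\phi(t)$. Rules may depend on $n$, $D$ and $b$, and need not be symmetric, monotone or admissible. We study

$$\mathcal R_n=\inf_{\phi}\ \sup_{\mathcal S}\ \mathrm{MSE}.$$

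Every distribution of $t$ with mean zero occurs for some end states: take $\bar p=1$ on $[0,1]$ and $p_{3,1}=1\pm t$. With $\delta=D/b$ and $d=\delta/2$, we use the following members of $\mathcal S$.

- $\mathsf T_0$ has mass $d$ at $t=b$ and mass $1-d$ at $t=-a$, where $a=bd/(1-d)\ge D/2$.
- $\mathsf T_1$ has mass $d$ at each of $t=\pm b$ and mass $1-\delta$ at $t=0$.
- $\mathsf T_\mu=(1-\mu)\mathsf T_0+\mu\mathsf T_1$ for $0\le\mu\le1$.

The system $\mathsf T_1$ describes end states that differ only in two minor conformations.

Let $n\ge2$, fix a rule, and put $\rho=\sup_{\mathcal S}\mathbb E\hat t^{\,2}$. Suppose a level $t=\pm b$ of mass $d$ is sampled with probability $\pi$. Its points have weight $w=d/\pi$, and the other $n-1$ weights have a sum of mean at most $n-1$. By Jensen's inequality, this level contributes at least

$$\frac{nD^2}{4}\,g(\pi),\qquad g(\pi)=\frac{\pi}{[d+(n-1)\pi]^2}, \tag{12}$$

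to the middle expression of Eq. (4). With $\pi_0=d/(n-1)$, the function $g$ decreases for $\pi\ge\pi_0$ and is convex for $\pi\ge2\pi_0$.

A rule could obtain zero error on $\mathsf T_1$ by never sampling $t=\pm b$. The path $\mathsf T_\mu$ excludes this for any accurate rule. If $\pi_\pm$ are the probabilities of sampling $t=\pm b$ in $\mathsf T_1$, then

$$\rho<D^2/16\quad\Longrightarrow\quad\pi_\pm>2\pi_0 . \tag{13}$$

To prove this, let $\pi(\mu)$ be the probability of sampling $t=b$ in $\mathsf T_\mu$. It is continuous in $\mu$, and this level has mass $d$ along the whole path.

If $\pi(0)\le\pi_0$, then with probability at least $[1-\frac1{2(n-1)}]^n\ge\frac14$ all points lie at $t=-a$. This would give $\rho\ge D^2/16$.

If $\pi(\mu)\in[\pi_0,2\pi_0]$ for some $\mu$, then Eq. (12) would give $\rho\ge D^2/(18d)\ge D^2/9$.

Hence $\pi(\mu)$ starts above this interval and never enters it, so $\pi_+>2\pi_0$. The mirrored systems give the same for $\pi_-$.

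## IV. Results

We first evaluate cVI. Here $A_i=Ds_i$ with independent fair signs $s_i$, and $w_i\ge D/b$. Thus $|\hat t|\le b|\bar s|$, with equality for $\mathsf T_1$, and

$$\sup_{\mathcal S}\mathrm{MSE}(\mathrm{cVI})=4\,\mathbb E\,\mathrm{artanh}^2(b\bar s)\ge\frac{4b^2}{n}. \tag{14}$$

This does not depend on the overlap. For $b=0.9$ and $K=0.99$, it exceeds the nominal value $4D^2/n$ at least 8100-fold at every sample size.

The effect does not require $p_1=p_3$ exactly on a set of positive weight, the case noted in Ref. [6]. If the level $t=0$ is split into $\pm t_0$, with the masses adjusted to keep $D$, cVI samples these levels with probability at most $t_0/D$. For any given $n$, Eq. (14) is therefore approached as $t_0\to0$.

For VI, in contrast, $1\le\phi_1\le\sqrt2$ gives $\mathbb E\hat t^{\,2}\le2\langle t^2\rangle/n\le2bD/n$. At high overlap, cVI can thus be worse than VI by an arbitrarily large factor. The best possible behavior is as follows.

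**Result 3.** *Let $n\ge2$, $0<D\le b<1$ and*

$$\Gamma=(b/D)^{2/(n+1)}.$$

*(a) No rule beats the bound*

$$\mathcal R_n\ge4D^2\min\Big\{\frac\Gamma n,\ \frac1{16}\Big\}. \tag{15}$$

*(b) The intermediate (3) with $\epsilon=D\,[\Gamma(1+\sqrt{3/n})-1]$ satisfies*

$$\sup_{\mathcal S}\mathrm{MSE}\le\frac{4D^2\,\Gamma}{n}\Big[1+C\Big(\frac1{\sqrt n}+\frac\Gamma n\Big)\Big], \tag{16}$$

*where $C$ depends only on $b$.*

*(c) For fixed $D$ and $b$, as $n\to\infty$,*

$$\mathcal R_n=\frac{4D^2}{n}\Big[1+\frac{2\sqrt3\,(1-D/b)}{\sqrt n}+O\Big(\frac1n\Big)\Big], \tag{17}$$

*and the intermediate (10) attains this value up to the remainder.*

*Proof of (a).* Suppose $\rho<D^2/16$, since otherwise there is nothing to prove. Consider $\mathsf T_1$ and put $q=\pi_++\pi_-$.

If $q\ge1/\Gamma$, we keep in Eq. (4) only the event that no point lies at $t=0$. Since $\sum_iw_i^2/S^2\ge1/n$,

$$\rho\ge\frac{b^2q^n}{n}\ge\frac{b^2\Gamma^{-n}}{n}=\frac{D^2\Gamma}{n}.$$

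If $q<1/\Gamma$, we add the contributions (12) of both levels. By Eq. (13), we may use the convexity and monotonicity of $g$:

$$\rho\ge\frac{nD^2}{2}\,g\Big(\frac q2\Big)\ge\frac{nD^2}{2}\,g\Big(\frac1{2\Gamma}\Big)=\frac{nD^2\,\Gamma}{(\delta\Gamma+n-1)^2}\ge\frac{D^2\Gamma}{n}.$$

The last step uses $\delta\Gamma\le1$. As $\mathrm{MSE}\ge4\,\mathbb E\hat t^{\,2}$, Eq. (15) follows. ∎

*Proof of (b).* Here $\epsilon\ge\epsilon_n$, and $L=L(\epsilon)\le D\Gamma(1+\sqrt{3/n})\le3b$. Because $|\hat t|\le b$, we have $\mathrm{artanh}^2\hat t\le\hat t^{\,2}+C\hat t^{\,4}$ with $C$ depending on $b$. By Eqs. (7) and (8), the event $G$ contributes at most

$$\frac{4LD}{n}\Big(1+\frac9{\sqrt n}\Big)+\frac{CL^2}{n^2}$$

to the MSE. Appendix B shows that $\mathbb E[\hat t^{\,2};G^c]\le CD^2\Gamma^2/n^2$. Together these bounds give Eq. (16). ∎

*Proof of (c).* Since $\phi_\epsilon$ is convex in $|t|$, all members of $\mathcal S$ satisfy

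$$L_n\le(1-\delta)\epsilon_n+\delta\sqrt{b^2+\epsilon_n^2}=D\big[1+(1-\delta)\sqrt{3/n}+O(1/n)\big],$$

with equality for $\mathsf T_1$. The upper bound follows from Result 1, whose remainder is uniform on $\mathcal S$.

For the lower bound, it suffices to consider $n>32$ and rules with $\rho\le2D^2/n$. Equation (13) gives $d+(n-1)\pi_\pm\le\frac32n\pi_\pm$. Equation (12) then yields $\rho\ge D^2/(9n\pi_\pm)$, so that $\pi_\pm\ge1/18$. On $\mathsf T_1$ the rule is therefore admissible with $\eta=1/18$, and Eq. (6) applies. ∎

Parts (a) and (b) determine the leading constant whenever $\Gamma/n\to0$. For fixed $b$, and with $K$ allowed to depend on $n$,

$$\mathcal R_n=\frac4n\,b^{2/(n+1)}\,(1-K)^{2n/(n+1)}\,[1+o(1)]. \tag{18}$$

In the opposite regime, the rule $\phi=\mathbf 1_{|t|\le D}$ gives $\mathcal R_n\le4\,\mathrm{artanh}^2D$. It does so merely by reproducing the supplied value of $\Delta G$.

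For all $n\ge2$ and $0<D\le b$, the optimum is therefore of order $D^2\min\{1,\Gamma/n\}$, with constants that depend only on $b$.

## V. Discussion and Conclusion

The nominal MSE of cVI, $4(1-K)^2/n$, is a limit that is not approached uniformly over end states. Both Zwanzig averages need sample points from the region that the end states share, and cVI avoids this region. A rule that samples the remaining region with probability $q$ pays a factor of about $1/q$ in variance, and it misses the shared region entirely with probability $q^n$. The balance of these two effects produces the exponent $2n/(n+1)$.

The remedy is the parameter $\kappa$ of Ref. [3]. Suitably chosen, it makes the intermediate optimal for given end states in the sense of Result 1, and in the worst case in the sense of Eqs. (17) and (18). For $n=200$, Eq. (10) gives $\kappa\approx1.999$ at $K=0.85$ and $\kappa\approx1.94$ at low overlap. The barrier that the factor $\phi_{\epsilon_n}$ creates between $|t|=D$ and $t=0$ is $\frac12\ln(1+n/3)$, or about $2k_BT$ for this sample size.

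As in Ref. [3], the intermediates may use the exact ratio of the partition functions. This strengthens the lower bounds but idealizes the upper ones.

A moderate error in the ratio can be tolerated. An error $\xi$ in its logarithm changes Eq. (3) to $\phi^2=(t-t_0)^2+\epsilon^2$, where

$$t_0=\frac{2\sinh\xi}{2\cosh\xi+\kappa},\qquad \epsilon=\frac{\sqrt{4-\kappa^2}}{2\cosh\xi+\kappa}.$$

Suppose that $\max(|t_0|,\epsilon_n)\le\epsilon\le1$. Then $|t|\le\sqrt2\,\phi$, $\langle\phi\rangle\le D+2\epsilon$ and $t^2/\phi\le|t|+2\epsilon$. For fixed $D$ and $b$, Eq. (7) therefore bounds the MSE on $\mathcal S$ by $\frac4n(D+2\epsilon)^2[1+O(n^{-1/2})]$.

All results concern the Zwanzig estimator and independent sample points, and Result 3 concerns a single intermediate. They do not limit other estimators, and they do not quantify the correlation times caused by the remaining barrier.

## Appendix A: Proof of Eq. (7)

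Let $U=w-1$ and $u=\bar w-1$. Then $\mathbb EA=\mathbb EU=0$, $\mathbb E|U|\le2$, $|U|\le3\sqrt n$ and $\mathbb EU^2\le\langle w\rangle\le3\sqrt n$. On $G$,

$$\bar w^{-2}=1-2u+3u^2-4u^3+\frac{5+4u}{(1+u)^2}\,u^4\le1-2u+3u^2-4u^3+12u^4 .$$

The polynomial on the right equals $(1+2u^2)(1-u)^2+10u^4$ and is nonnegative. We may therefore multiply it by $\bar A^2$ and take the expectation over all samples.

Expand $\mathbb E[\bar A^2u^k]$ for $k\le4$, and group the $k+2$ factors into blocks with a common sample index. Blocks of size one have zero mean. A block with $i$ factors $A$ and $j\ge1$ factors $U$ has absolute mean at most $2M^i(3\sqrt n)^{j-1}$. Let $h$ be the number of blocks that contain a factor $U$. There are two cases.

1. If every block contains a factor $U$, then $h\le k$. The contribution is at most $CM^2n^{-2-(k-h)/2}\le CM^2/n^2$.
2. Otherwise, the two factors $A$ form their own block, and $h\le k/2$. For $k=0$ this gives $\sigma^2/n$, for $k=1$ it cannot occur, and for $k=2$ it gives at most $\sigma^2\langle w\rangle/n^2$. For $k=3,4$ we have $k-h\ge2$, and the contribution is at most $CM^2n^{-1-(k-h)/2}\le CM^2/n^2$.

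This proves the first bound. The second follows from $\hat t^{\,4}\le16\bar A^4$ on $G$ and $\mathbb E\bar A^4\le3M^4/n^2$.

For the third, any $w\ge0$ with $\mathbb Ew=1$ and $\mathbb Ew^2\le3\sqrt n$ satisfies $\mathbb Ee^{-\lambda w}\le\exp(-\lambda+\frac32\sqrt n\,\lambda^2)$. The Chernoff bound then gives

$$\mathbb P(\bar w\le1-s)\le e^{-s^2\sqrt n/6}, \tag{A1}$$

and we take $s=1/2$.

## Appendix B: Small denominators in Result 3(b)

If $\delta>1/4$, then $|\hat t|\le b<4D$, and the last bound of Eq. (7) suffices. Let therefore $\delta\le1/4$, and put $\beta=b+\epsilon\le4b$.

The weight $w$ has mean one and lies in $[L/\beta,L/\epsilon]$. Let $w^*$ be the variable of mean one that takes only these two endpoint values. It takes the lower one with probability

$$\pi^*=\frac{\beta(L-\epsilon)}{bL}\le\frac{1+\epsilon/b}{\Gamma(1+\sqrt{3/n})},$$

where we used $L\le D+\epsilon$.

For $n\ge3$ we have $\delta\Gamma\le\sqrt\delta\le1/2$ and $\delta(\Gamma-1)\le\delta\Gamma\ln\Gamma\le2/n$. Hence $\epsilon/b\le\frac12\sqrt{3/n}+2/n$. For $n=2$ we use $\epsilon/b\le3$. In both cases,

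$$(\pi^*)^n\le C\,\Gamma^{-n}e^{-c\sqrt n}=C\,\delta^2\,\Gamma\,e^{-c\sqrt n}.$$

The function $\Psi(x)=2(x^{-2}-2)_+$ is convex for $x>0$. It is at least $x^{-2}$ for $x\le1/2$ and vanishes for $x\ge2^{-1/2}$. A convex function lies below its chord, so replacing the $w_i$ one at a time by independent copies of $w^*$ cannot decrease $\mathbb E\Psi(\bar w)$.

If all these copies take the lower value, then $\bar w^*=L/\beta$. Otherwise $\bar w^*\ge1/n$. With $|\bar A|\le L$, we obtain

$$\mathbb E[\hat t^{\,2};G^c]\le L^2\,\mathbb E\Psi(\bar w^*)\le2\beta^2(\pi^*)^n+2L^2n^2\,\mathbb P(\bar w^*<2^{-1/2}).$$

Equation (A1) applies to $w^*$, and $L\le3D\Gamma$. Both terms are therefore at most $CD^2\Gamma^2/n^2$, as required.
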